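# A Sharp a Priori Bound on the Number of Folds for Cross-Validating Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many folds $k$-fold cross-validation (KFCV) needs in order to estimate the risk of (kernel) ridge regression when the data are only assumed to be bounded. The unnormalized penalty is $\lambda\le 1$. In this range the rule can overfit, and uniform stability gives no information. For the truncated squared loss, $n$ examples and $k\le c\sqrt n$, we show that the worst-case error of KFCV is $\min\{1,1/(k\lambda)\}$ up to a factor $O(\log n)$. Thus about $1/\lambda$ folds are necessary and sufficient, regardless of the dimension. If accuracy is required only at most sample sizes, the answer drops to about $1/\sqrt\lambda$, and this exponent is also sharp. Our method further gives an a posteriori exponential tail bound.

## 1 Introduction

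Every use of $k$-fold cross-validation (KFCV) begins with a choice of $k$. Few folds are cheap, but the hypotheses being tested are then trained on markedly less data than the hypothesis whose risk is reported. Abou-Moustafa and Szepesvári [2017] related this choice to the stability of the learning rule. They predicted that a weakly regularized rule needs more folds, and they left open the problem of quantifying this effect for ridge regression. This is the problem that we study.

Earlier work approaches it from two sides. The first is distribution-free and rests on stability. Let $\lambda$ be the penalty added to the *sum* of the squared errors. For large $\lambda$, the uniform stability coefficient of ridge regression is of order $1/\lambda$ [Bousquet and Elisseeff, 2002]. Even the sharpest bounds based on it [Bousquet et al., 2020, Nguyen-Cung and Nguyen, 2026] therefore need $\lambda\to\infty$. The $L_q$-stability analysis of Celisse and Guedj [2016] assumes $\lambda>1$. For KFCV, Aghbalou et al. [2023] bound the bias by a sum of $n/k$ uniform stability coefficients, which here gives $n/(k\lambda)$. They also exhibit stable rules with bias of order $1/k$. Nachum et al. [2025] express the mean squared error of KFCV through a stability term and a covariance term, which must then be evaluated for each rule.

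The second side uses random matrix theory. It reaches small penalties, but needs covariates that are Gaussian or are linear images of vectors with independent coordinates. In such models the deleted (leave-one-out) estimate is consistent [Hastie et al., 2022], and KFCV has bias of order $1/k$ with model-dependent constants [Liu and Dobriban, 2020, Han and Xu, 2023].

We allow small penalties and arbitrary bounded data at the same time. Write $\mathcal E(n,k,\lambda)$ for the worst-case expected error of KFCV. For $\lambda\le1$ and $k\le c\sqrt n$, our main result is

$$c\,\min\Big\{1,\frac1{k\lambda}\Big\}\;\le\;\mathcal E(n,k,\lambda)\;\le\;C\,\frac{\log n}{k\lambda}\,.$$

The exponent is not the one suggested by the isotropic Gaussian model. There the risk has a peak of relative width $\sqrt\lambda$ at the interpolation threshold, which points to $1/\sqrt\lambda$ folds. Heterogeneous data can amplify the effect of this peak by a second factor $1/\sqrt\lambda$. They can do so only at exceptional sample sizes: our second result shows that, on average over the sample size, $1/\sqrt\lambda$ is the correct threshold.

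## 2 Setup and Notations

An example is a pair $Z=(X,Y)$, where $X$ lies in the unit ball of the Hilbert space $\ell^2$ and $|Y|\le1$. This covers every finite dimension and every kernel bounded by one with a separable feature space. The sample $\mathcal S_n=(Z_1,\dots,Z_n)$ is drawn *i.i.d.* from an arbitrary distribution $\mathscr P$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $O(\cdot)$ hides only such constants. All functions are assumed measurable.

### 2.1 The Learning Rule and the Loss

Fix $\lambda\in(0,1]$. Given a sample $\mathcal S$, ridge regression returns

$$w_{\mathcal S}=\arg\min_w\ \sum_{i\in\mathcal S}(Y_i-\langle w,X_i\rangle)^2+\lambda\|w\|^2 .$$

A hypothesis is assessed by a loss $\ell(w,(x,y))=\psi_y(\langle w,x\rangle)$. Its risk is $R(w)=\int\ell(w,z)\,\mathscr P(dz)$.

**Assumption 1.** *Each $\psi_y:\mathbb R\to[0,1]$ has total variation at most $2$ and is the difference of two convex $2$-Lipschitz functions.*

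The main example is the *truncated squared loss* $\psi_y(p)=\min\{1,(y-p)^2\}$, which is a Huber function minus $2(|y-p|-1)_+$. The ramp loss also qualifies, as does one quarter of the squared error of the prediction clipped to $[-1,1]$. Our upper bounds hold under Assumption 1. Our lower bounds are for the truncated squared loss.

The untruncated squared risk cannot be estimated in this generality. Take $(X,Y)=(\sqrt{\lambda/n},1)$, and either do or do not move mass $1/n$ to the point $(1,0)$. With constant probability the two samples are identical, while the two risks differ by about $1/(4\lambda)$.

### 2.2 Risk Estimators

Let $n=km$ with $k\ge2$, and split $\mathcal S_n$ into folds $\mathcal F_1,\dots,\mathcal F_k$ of size $m$. Let $w_{-j}$ be trained without $\mathcal F_j$. The KFCV estimate and its expected error are

$$\widehat R_{\rm CV}=\frac1n\sum_{j=1}^k\sum_{i\in\mathcal F_j}\ell(w_{-j},Z_i),\qquad \mathrm{err}_{\mathscr P}(n,k,\lambda)=\mathbb E\big|\widehat R_{\rm CV}-R(w_{\mathcal S_n})\big| .$$

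We study two worst cases:

$$\mathcal E(n,k,\lambda)=\sup_{\mathscr P}\ \mathrm{err}_{\mathscr P}(n,k,\lambda),\qquad \overline{\mathcal E}(m,K,\lambda)=\sup_{\mathscr P}\ \frac1K\sum_{k=K+1}^{2K}\mathrm{err}_{\mathscr P}(km,k,\lambda).$$

In the second, the fold size is fixed and the sample size ranges over one doubling, so $\mathscr P$ cannot be tailored to a single $n$. Shrinking $X$ is equivalent to increasing $\lambda$. Hence both quantities are nonincreasing in $\lambda$.

## 3 Stability of Ridge Regression

The usual notions of stability fail when $\lambda\le1$. Let $Y=1$ and let $X$ be uniform on $n$ orthonormal vectors. The truncated squared loss is at most $1/4$ on vectors that occur in the sample, and it is $1$ on the others. So the training error is off by a constant, and the uniform stability coefficient is at least $3/4$. The $L_2$-stability coefficient for removing one example is at least $cn^{-1/2}$, whereas the bound of Abou-Moustafa and Szepesvári [2017] needs $o(n^{-1/2})$.

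We use two weaker coefficients of the removal type.

**Definition 1** (Fold Stability)**.** *Let $\mathcal T$ consist of $N$ examples and $\mathcal F$ of $m$ further examples. Put $\mathcal S=(\mathcal T\ \mathcal F)$, and let $Z$ be an independent example. Define*

$$\gamma(N,m)=\mathbb E|R(w_{\mathcal S})-R(w_{\mathcal T})|,\qquad \beta^2(N,m)=\mathbb E\big(\ell(w_{\mathcal S},Z)-\ell(w_{\mathcal T},Z)\big)^2 .$$

To bound them, let $\Sigma=\mathbb E XX^\top$ and

$$\Gamma_{\mathcal S}=\Big(I+\lambda^{-1}\sum_{i\in\mathcal S}X_iX_i^\top\Big)^{-1},\qquad \kappa_{\mathcal S}=\big\|\Gamma_{\mathcal S}^{1/2}\Sigma\,\Gamma_{\mathcal S}^{1/2}\big\| .$$

Then $w_{\mathcal S}=\lambda^{-1}\Gamma_{\mathcal S}\sum_{i\in\mathcal S}Y_iX_i$. The minimum of the ridge objective is $\sum_iY_i^2-\lambda\|\Gamma_{\mathcal S}^{-1/2}w_{\mathcal S}\|^2$, so

$$\sum_{i\in\mathcal S}(Y_i-\langle w_{\mathcal S},X_i\rangle)^2\le|\mathcal S|,\qquad \|\Gamma_{\mathcal S}^{-1/2}w_{\mathcal S}\|^2\le|\mathcal S|/\lambda. \tag{1}$$

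The next estimate is of a standard type in the analysis of kernel methods. Proofs omitted from the main text are in the Appendix.

**Lemma 1.** *Let $|\mathcal S|=N$ and $t\ge9$. With probability at least $1-16Ne^{-t/10}$,*

$$\pm\Big(N\Sigma-\sum_{i\in\mathcal S}X_iX_i^\top\Big)\preceq\tfrac12(N\Sigma+tI), \tag{2}$$

*and then $\kappa_{\mathcal S}\le t/N$. In particular, $(\mathbb E\kappa_{\mathcal S}^2)^{1/2}\le C\log(2N)/N$.*

## 4 Main Tool

Removing a fold can move the predictions a long way. We show that the movement is nevertheless almost uncorrelated with every bounded function of the old hypothesis, and also with every bounded function of the new one.

In the setting of Definition 1, put $e_i=Y_i-\langle w_{\mathcal S},X_i\rangle$ and $r_i=Y_i-\langle w_{\mathcal T},X_i\rangle$. Subtracting the normal equations gives two forms of the update:

$$w_{\mathcal S}-w_{\mathcal T}=\frac1\lambda\Gamma_{\mathcal T}\sum_{i\in\mathcal F}e_iX_i=\frac1\lambda\Gamma_{\mathcal S}\sum_{i\in\mathcal F}r_iX_i . \tag{3}$$

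**Lemma 2.** *Let $\phi(w,z)\in[-1,1]$, and put $g(w)=\int\phi(w,z)\,x\,\mathscr P(dz)$, where $z=(x,y)$. Then*

$$\mathbb E\big|\langle g(w_{\mathcal T}),w_{\mathcal S}-w_{\mathcal T}\rangle\big|+\mathbb E\big|\langle g(w_{\mathcal S}),w_{\mathcal S}-w_{\mathcal T}\rangle\big|\le C\,\frac{m\log(2N)}{N\lambda}.$$

*Proof.* For every vector $v$ we have $\langle g(w),v\rangle^2\le\langle v,\Sigma v\rangle$. Hence $\|\Gamma_{\mathcal U}^{1/2}g(w)\|^2\le\kappa_{\mathcal U}$ for every sample $\mathcal U$. Define $h_{\mathcal U}(x)=\langle\Gamma_{\mathcal U}\,g(w_{\mathcal U}),x\rangle$. Using $\Gamma_{\mathcal U}\preceq I$ and $\sum_{i\in\mathcal U}X_iX_i^\top\preceq\lambda\Gamma_{\mathcal U}^{-1}$, we get

$$|h_{\mathcal U}|\le\sqrt{\kappa_{\mathcal U}},\qquad \int h_{\mathcal U}^2\,d\mathscr P\le\kappa_{\mathcal U}^2,\qquad \sum_{i\in\mathcal U}h_{\mathcal U}(X_i)^2\le\lambda\kappa_{\mathcal U}. \tag{4}$$

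By (3), the two inner products in the statement equal

$$\frac1\lambda\sum_{i\in\mathcal F}e_i\,h_{\mathcal T}(X_i)\qquad\text{and}\qquad\frac1\lambda\sum_{i\in\mathcal F}r_i\,h_{\mathcal S}(X_i). \tag{5}$$

Fix $i\in\mathcal F$. For the first sum, exchangeability and (1) give $\mathbb Ee_i^2\le1$. Independence of $X_i$ and $\mathcal T$ gives $\mathbb Eh_{\mathcal T}(X_i)^2\le\mathbb E\kappa_{\mathcal T}^2$.

For the second sum the roles are reversed. Independence and (1) give

$$\mathbb Er_i^2\le2+2\,\mathbb E\langle w_{\mathcal T},\Sigma w_{\mathcal T}\rangle\le2+2N\,\mathbb E\kappa_{\mathcal T}/\lambda ,$$

while exchangeability and (4) give $\mathbb Eh_{\mathcal S}(X_i)^2\le\lambda\,\mathbb E\kappa_{\mathcal S}/(N+m)$. The factors $\lambda$ cancel in the product of these two bounds.

By the Cauchy–Schwarz inequality and Lemma 1, both $\mathbb E|e_ih_{\mathcal T}(X_i)|$ and $\mathbb E|r_ih_{\mathcal S}(X_i)|$ are at most $C\log(2N)/N$. Summing over $\mathcal F$ completes the proof. □

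Control at both endpoints is what convexity requires.

**Lemma 3.** *Both $\gamma(N,m)$ and $\beta^2(N,m)$ are at most $Cm\log(2N)/(N\lambda)$.*

*Proof.* Write $p_{\mathcal U}=\langle w_{\mathcal U},x\rangle$. Let $\varphi_y$ be either convex component of $\psi_y$, with right derivative $\varphi_y'\in[-2,2]$. Then

$$\varphi_y'(p_{\mathcal T})(p_{\mathcal S}-p_{\mathcal T})\le\varphi_y(p_{\mathcal S})-\varphi_y(p_{\mathcal T})\le\varphi_y'(p_{\mathcal S})(p_{\mathcal S}-p_{\mathcal T}). \tag{6}$$

Integrate over $(x,y)$ and apply Lemma 2 with $\phi(w,z)=\varphi_y'(\langle w,x\rangle)/2$. This bounds $\gamma$.

Next, $V_y(p)=-1+\int_{-\infty}^p|\psi_y'|$ is nondecreasing, $4$-Lipschitz and bounded by one in absolute value. Therefore

$$\big(\psi_y(p_{\mathcal S})-\psi_y(p_{\mathcal T})\big)^2\le4\big(V_y(p_{\mathcal S})-V_y(p_{\mathcal T})\big)(p_{\mathcal S}-p_{\mathcal T}).$$

Lemma 2 with $\phi(w,z)=V_y(\langle w,x\rangle)$ now bounds $\beta^2$. □

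## 5 The Number of Folds for KFCV

Let $\xi_j=\frac1m\sum_{i\in\mathcal F_j}\ell(w_{-j},Z_i)-R(w_{-j})$. We decompose the deviation as

$$\big|\widehat R_{\rm CV}-R(w_{\mathcal S_n})\big|\le\mathrm I+\mathrm{II},\qquad \mathrm I=\Big|\frac1k\sum_{j}\xi_j\Big|,\qquad\mathrm{II}=\frac1k\sum_{j}\big|R(w_{-j})-R(w_{\mathcal S_n})\big| . \tag{7}$$

### 5.1 Upper Bounds for Terms I and II

Since $\mathbb E\xi_j^2\le1/(4m)$, we always have $\mathbb E\,\mathrm I\le1/(2\sqrt m)$. A covariance calculation in the style of Rogers and Wagner [1978] and Kumar et al. [2013], combined with Lemma 3, gives a bound that does not depend on $k$.

**Lemma 4.** *For $k\ge3$, $\ \mathbb E\,\mathrm I^2\le C\log n/(n\lambda)$.*

The mean of Term II is $\gamma(n-m,m)$, which Lemma 3 controls at every sample size. To do better at most sample sizes, we will approximate the prediction by a polynomial of degree about $\lambda^{-1/2}$ in the bits that record which folds are present.

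For a function $F$ on $\{0,1\}^K$, let $\partial_jF$ be its value with bit $j$ set to one minus its value with bit $j$ set to zero. Let $\mathbb E_\alpha$ denote expectation over independent Bernoulli$(\alpha)$ bits. Put

$$I_\alpha(F)=\frac1K\sum_{j=1}^K\mathbb E_\alpha|\partial_jF| .$$

**Lemma 5.** *Let $p$ be a polynomial of degree at most $D$ on $\{0,1\}^K$, where $D\ge1$, and let $\psi$ satisfy Assumption 1. For $\alpha,\varepsilon\in(0,1)$,*

$$I_\alpha(\psi\circ p)\le C_\varepsilon K^{\varepsilon}\sqrt{\frac{D}{K\alpha(1-\alpha)}}+8K^{-3}(\mathbb E_\alpha p^2)^{1/2},$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

### 5.2 A Family of Hard Distributions

Our lower bounds use only the bias:

$$\mathrm{err}_{\mathscr P}(n,k,\lambda)\ge\big|\mathbb ER(w_{\mathcal S_{n-m}})-\mathbb ER(w_{\mathcal S_n})\big| . \tag{8}$$

They therefore persist if KFCV is averaged over many partitions.

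Work in the orthogonal sum $\mathbb R^J\oplus\mathbb R^{d_1}\oplus\dots\oplus\mathbb R^{d_J}\oplus\mathbb R^{d_0}$, and let $(v_j)$ be the standard basis of $\mathbb R^J$. Examples are of three kinds.

1. A *driver* of index $j$ has $X=av_j$ and $Y=1$.
2. A *clock* of index $j$ has $X=bv_j+G$ and $Y=0$, where $G\sim\mathcal N(0,I/(4d_j))$ in $\mathbb R^{d_j}$.
3. A *reader* has $X=u+\tau\zeta$ and $Y=0$, where $u\in\mathbb R^J$ is fixed and $\zeta$ is a uniformly random basis vector of $\mathbb R^{d_0}$.

We will always have $a^2,b^2,\|u\|^2,\tau^2\le1/2$ and $d_j\ge c\sqrt n$, where $n$ is the largest sample size considered. To ensure $\|X\|\le1$, replace $G$ by zero when $\|G\|^2>1/2$, an event of probability at most $e^{-d_j/7}$. Take $d_0=n^3$, so that the vectors $\zeta$ of the sample and of a test example are distinct with probability at least $1-1/n$. Below we calculate as if no replacement and no coincidence occurred. This changes expected risks by $O(1/n)$.

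Let $\mathbf G_j$ be the matrix whose rows are the vectors $G$ of the sampled clocks of index $j$. Define

$$Q_j=\mathbf 1^\top(\mathbf G_j\mathbf G_j^\top+\lambda I)^{-1}\mathbf 1,\quad q_j=b^2Q_j,\quad \nu_j=\frac{a^2}\lambda\,\#\{\text{drivers of index }j\},\quad\omega=\frac{\#\{\text{readers}\}}{\tau^2+\lambda}.$$

**Lemma 6.** *The component $\theta\in\mathbb R^J$ of the ridge solution minimizes*

$$\sum_j\big[(1+q_j)\theta_j^2+\nu_j(\theta_j-1/a)^2\big]+\omega\langle u,\theta\rangle^2. \tag{9}$$

*With $H_j=1+\nu_j+q_j$, the prediction on a new reader is*

$$f=\frac{a^{-1}\sum_ju_j\nu_j/H_j}{1+\omega\sum_ju_j^2/H_j}. \tag{10}$$

The quantity $Q_j$ grows quickly when the number of clocks passes $d_j$. This is the familiar interpolation threshold [Hastie et al., 2022]. Chen et al. [2021] used related effects to design risk curves as functions of the dimension.

**Lemma 7.** *There are absolute constants $c_0,\lambda_0>0$ with the following property. Let $k\le c_0\sqrt n$ and $1/k\le\lambda\le\lambda_0$. Let clocks of index $1$ have probability $1/4$ and dimension $d_1=\lfloor\frac n4(1-12\sqrt\lambda)\rfloor$. Write $Q(N)$ for $Q_1$ computed from $N\le n$ examples. Then*

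$$\frac{3n}{\sqrt\lambda}\le\mathbb EQ(n)\le\frac{Cn}{\sqrt\lambda},\qquad\frac m{16\lambda}\le\mathbb EQ(n)-\mathbb EQ(n-m)\le\frac m{4\lambda},\qquad\mathbb V[Q(N)]\le\frac{3n}{\lambda^2}.$$

One fold thus changes $Q$ by a relative amount of order $1/(k\sqrt\lambda)$. The drivers push $\theta$ to size $\sqrt{n/\lambda}$, so readers with $\|u\|\approx n^{-1/2}$ see this change magnified by $1/\sqrt\lambda$. This is the source of the rate $1/(k\lambda)$.

### 5.3 Main Results

**Theorem 1** (Every Sample Size)**.** *Let $n=km$, $k\ge2$ and $\lambda\in(0,1]$. Under Assumption 1,*

$$\mathcal E(n,k,\lambda)\le C\left(\frac{\log n}{k\lambda}+\sqrt{\frac{\log n}{n\lambda}}\right). \tag{11}$$

*For the truncated squared loss and $k\le c\sqrt n$,*

$$c\,\min\Big\{1,\frac1{k\lambda}\Big\}\le\mathcal E(n,k,\lambda)\le C\,\frac{\log n}{k\lambda}. \tag{12}$$

In particular, suppose that $\lambda\sqrt n\to\infty$. Then KFCV is consistent uniformly over $\mathscr P$ if $k\lambda/\log n\to\infty$, and only if $k\lambda\to\infty$.

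The bound (11) also covers tuning. Summed over a grid $\lambda,2\lambda,4\lambda,\dots$ in $(0,1]$, it grows by only a constant factor. So (11), with a larger $C$, bounds the expected excess risk of the penalty selected by KFCV over the best penalty on the grid.

Some implementations train $w_{-j}$ with the rescaled penalty $\lambda(1-1/k)$. This adds $\Gamma'w_{-j}/(k-1)$ to $w_{-j}$, where $\Gamma'$ is formed with the new penalty. By (1) and Lemma 1, the estimate changes by $O(\sqrt{\log n}/(k\sqrt\lambda))$ in mean absolute value, so (11) remains valid.

**Theorem 2** (Most Sample Sizes)**.** *Let $2\le K\le m$ and $\lambda\in(0,1]$. Under Assumption 1, for every $\varepsilon>0$,*

$$\overline{\mathcal E}(m,K,\lambda)\le C_\varepsilon K^\varepsilon\sqrt{\frac{\log m}{K\sqrt\lambda}}. \tag{13}$$

*Conversely, suppose that $\lambda\le c/(K\log K)^2$ and $m\ge CK^2\log K$. For the truncated squared loss, there is a single distribution with $\mathrm{err}_{\mathscr P}(km,k,\lambda)\ge1/2$ for every $k\in\{K+1,\dots,2K\}$.*

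The proof of Lemma 2 also gives a bound that can be evaluated after running KFCV.

**Theorem 3** (An a Posteriori Tail Bound)**.** *Let $\hat e$ and $e_{\max}$ be the root mean square and the largest absolute value of the training residuals of $w_{\mathcal S_n}$. Let $\hat r$ be the root mean square of the $n$ held-out residuals $Y_i-\langle w_{-j},X_i\rangle$, $i\in\mathcal F_j$. Fix $\delta\in(0,1)$ and put $L=\log(n/\delta)$. Under Assumption 1, with probability at least $1-\delta$,*

$$\big|\widehat R_{\rm CV}-R(w_{\mathcal S_n})\big|\le C\left(\frac{L\,\hat e}{k\lambda}+\frac{\sqrt L\,\hat r}{k\sqrt\lambda}+\frac{L^{3/2}e_{\max}}{\lambda\sqrt n}+\sqrt{\frac{kL}n}\right).$$

## 6 Concluding Remarks and Outlook

For ridge regression, folds and regularization can be traded one for one. In the range covered by (12), halving the penalty calls for doubling the number of folds, up to the logarithm. No fixed choice such as $k=10$ is safe for all small penalties. On the other hand, overfitting does not by itself make KFCV unreliable.

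Several questions remain. We have not removed the factor $\log n$ in (12), nor determined $\mathcal E$ for $k\gg\sqrt n$. Theorem 2 identifies the threshold exponent, but not the rate of decay beyond the threshold. Our exponential tail bound is data-dependent, and we do not know whether (11) has an a priori exponential counterpart. Finally, Lemma 2 relies on the exact identities (3), and the corresponding law for logistic regression or support vector machines is open.

## Appendix

### Proof of Lemma 1

We use the matrix Bernstein inequality with intrinsic dimension [Tropp, 2015, Theorem 7.7.1]. Let $W_i$ be independent centered symmetric matrices with $\lambda_{\max}(W_i)\le B$ and $\sum_i\mathbb EW_i^2\preceq V$. Then, for $s\ge\|V\|^{1/2}+B/3$,

$$\mathbb P\Big[\lambda_{\max}\Big(\sum_iW_i\Big)\ge s\Big]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-s^2/2}{\|V\|+Bs/3}\Big).$$

First assume that the dimension is finite. Put $U_i=(N\Sigma+tI)^{-1/2}X_i$ and $W_i=\pm(U_iU_i^\top-\mathbb EU_iU_i^\top)$. Since $\|U_i\|^2\le1/t$, we may take $B=1/t$. Moreover, $\sum_i\mathbb EW_i^2\preceq\frac Nt\mathbb EU_1U_1^\top$, and the latter matrix has norm at most $1/t$ and trace at most $N/t^2$. Raising its top eigenvalue to $1/t$ gives a matrix $V$ with $\|V\|=1/t$ and $\operatorname{tr}V/\|V\|\le2N$.

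With $s=1/2$, each sign in (2) fails with probability at most $8Ne^{-3t/28}$. In infinite dimension, apply this to the first $d$ coordinates of $X$. The resulting events decrease to (2) as $d\to\infty$.

Finally, (2) and $\lambda\le1$ give $N\Sigma\preceq2\sum_iX_iX_i^\top+tI\preceq t\,\Gamma_{\mathcal S}^{-1}$, so $\kappa_{\mathcal S}\le t/N$. Integrating the tail gives the moment bound. □

### Proof of Lemma 4

Let $w_{-12}$ be trained without $\mathcal F_1$ and $\mathcal F_2$. Define $\xi_1',\xi_2'$ like $\xi_1,\xi_2$, but with $w_{-12}$ as the hypothesis.

Both $\xi_2$ and $\xi_2'$ are centered given all folds other than $\mathcal F_2$, and $\xi_1'$ does not depend on $\mathcal F_2$. The same holds with the indices exchanged. Hence

$$\mathbb E\xi_1\xi_2=\mathbb E(\xi_1-\xi_1')(\xi_2-\xi_2')\le\mathbb E(\xi_1-\xi_1')^2\le\frac{\beta^2(n-2m,m)}m .$$

The last step holds because, given the other folds, $\xi_1-\xi_1'$ is a centered average of $m$ independent terms. Since $n-2m\ge n/3$, Lemma 3 gives

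$$\mathbb E\,\mathrm I^2=\frac1k\mathbb E\xi_1^2+\frac{k-1}k\mathbb E\xi_1\xi_2\le\frac1{4n}+C\frac{\log n}{n\lambda}.\qquad\square$$

### Proof of Lemma 5

We use the following theorem of Kane [2014]. If $P$ is a polynomial of degree at most $s$ on $\{0,1\}^r$, then

$$\sum_{j=1}^r\mathbb E_{1/2}\big|\partial_j\mathbf 1\{P>0\}\big|\le C_s\sqrt r\,\log^{C_s}(2+r). \tag{14}$$

A recent preprint [OpenAI, 2026] improves the right side to $8s\sqrt r$, but we do not need this. Since

$$|\psi(x)-\psi(x')|\le\int\big|\mathbf 1\{x>v\}-\mathbf 1\{x'>v\}\big|\,|\psi'(v)|\,dv ,$$

inequality (14) also holds for $\psi\circ P$, with an extra factor $2$.

We lower the degree by a random restriction, in the manner of Linial et al. [1993]. Put $\eta=\alpha(1-\alpha)K^{-\varepsilon}/D$ and $s=\lceil8/\varepsilon\rceil$. If $\eta K<1$, the claim follows from $I_\alpha(\psi\circ p)\le1$, so assume $\eta K\ge1$.

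Leave each bit free with probability $\eta$. Otherwise fix it, giving it the value one with probability $(\alpha-\eta/2)/(1-\eta)$. When the free bits are filled in uniformly, all bits are independent Bernoulli$(\alpha)$. Let $U$ be the set of free bits, and let $\tilde p$ be the restriction of $p$ to them. Because $\partial_j$ does not depend on bit $j$,

$$\mathbb E\sum_{j\in U}\mathbb E_{1/2}|\partial_j(\psi\circ\tilde p)|=\eta K\,I_\alpha(\psi\circ p). \tag{15}$$

Write $\partial_A=\prod_{j\in A}\partial_j$. Expanding $p$ in the orthonormal product basis for $\mathbb E_\alpha$, with coefficients $\hat p(B)$, gives

$$(\alpha(1-\alpha))^s\sum_{|A|=s}\mathbb E_\alpha(\partial_Ap)^2=\sum_B\binom{|B|}s\hat p(B)^2\le D^s\,\mathbb E_\alpha p^2 .$$

Let $P$ be the part of $\tilde p$ of degree less than $s$ in the corresponding basis for $\mathbb E_{1/2}$. The same identity for $\tilde p$, averaged over the restriction, yields

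$$\mathbb E\,\mathbb E_{1/2}(\tilde p-P)^2\le(\eta/4)^s\sum_{|A|=s}\mathbb E_\alpha(\partial_Ap)^2\le K^{-8}\,\mathbb E_\alpha p^2 .$$

As $\psi$ is $4$-Lipschitz and $|U|\le K$, replacing $\tilde p$ by $P$ changes the left side of (15) by at most $8K^{-3}(\mathbb E_\alpha p^2)^{1/2}$. After the replacement, (14) bounds the left side by

$$C_\varepsilon K^{\varepsilon/2}\,\mathbb E\sqrt{|U|}\le C_\varepsilon K^{\varepsilon/2}\sqrt{\eta K}.$$

Dividing by $\eta K\ge1$ proves the claim. □

### Proof of Lemma 6

For any matrix $\mathbf G$ and vector $y$,

$$\min_v\ \lambda^{-1}\|y+\mathbf Gv\|^2+\|v\|^2=y^\top(\mathbf G\mathbf G^\top+\lambda I)^{-1}y .$$

Divide the ridge objective by $\lambda$ and fix $\theta$. Minimizing over $\mathbb R^{d_j}$ leaves the term $q_j\theta_j^2$. Minimizing over the private coordinate of a reader leaves $\langle u,\theta\rangle^2/(\tau^2+\lambda)$. This gives (9).

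The private coordinate of a new reader has weight zero, so $f=\langle u,\theta\rangle$. Stationarity in (9) reads $H_j\theta_j+\omega fu_j=\nu_j/a$. Multiplying by $u_j/H_j$ and summing over $j$ gives (10). □

### Proof of Lemma 7

Drop the index $1$, and let $r$ be the number of rows of $\mathbf G$. Put $A=(\mathbf G\mathbf G^\top+\lambda I)^{-1}$ and $M=\mathbf G^\top\mathbf G+\lambda I$. The rows are symmetric random vectors, so $Q$ has the law of $\epsilon^\top A\epsilon$, where $\epsilon$ is an independent vector of random signs. Given $\mathbf G$, this form has variance at most $2n/\lambda^2$ and mean

$$\operatorname{tr}A=(r-d)/\lambda+\operatorname{tr}M^{-1}. \tag{16}$$

By the Sherman–Morrison formula, adding a row $G$ increases (16) by

$$\frac1\lambda-\frac{G^\top M^{-2}G}{1+G^\top M^{-1}G}\in\Big[\frac1\lambda-\|M^{-1}\|,\ \frac1\lambda\Big]\subseteq\Big[0,\frac1\lambda\Big]. \tag{17}$$

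The Efron–Stein inequality gives $\mathbb V[\operatorname{tr}A]\le n/\lambda^2$, and the variance bound follows.

Now let $n-m\le N\le n$. The assumptions give $n\lambda\ge1/(c_0^2\lambda)$, $d\ge n/8$ and $\mathbb Er-d\ge\frac{11}4n\sqrt\lambda$. By Hoeffding's inequality, the event $E=\{r\ge d(1+9\sqrt\lambda)\}$ has probability at least $1-e^{-n\lambda/2}$. On $E$ we have $\sqrt r-\sqrt d\ge3\sqrt{d\lambda}$.

The least singular value of an $r\times d$ standard Gaussian matrix is at least $\sqrt r-\sqrt d-s$ with probability at least $1-e^{-s^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Take $s=\sqrt{d\lambda}$. With overall probability at least $1/2$, we then have $\mathbf G^\top\mathbf G\succeq\lambda I$ and hence $\|M^{-1}\|\le1/(2\lambda)$. By (17), each additional example increases $\mathbb EQ$ by an amount between $1/(16\lambda)$ and $1/(4\lambda)$. This is the second claim.

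For $N=n$, the first term of (16) has mean between $3n/\sqrt\lambda$ and $4n/\sqrt\lambda$. On $E$, the inverse Wishart mean gives

$$\mathbb E[\operatorname{tr}M^{-1}\mid r]\le\frac{4d^2}{r-d-1}\le\frac{Cn}{\sqrt\lambda}.$$

The complement of $E$ contributes at most $(d/\lambda)e^{-n\lambda/2}\le Cn$. This proves the first claim. □

### Proof of Theorem 1

*Upper bound.* For $k=2$, (11) is trivial because the loss lies in $[0,1]$. For $k\ge3$, insert Lemmas 3 and 4 into (7). If $k\le\sqrt n$, then $(n\lambda)^{-1/2}\le1/(k\lambda)$, which gives the upper bound in (12).

*Reductions for the lower bound.* By monotonicity in $\lambda$, we may assume $\lambda\ge1/k$. For the constant example $(X,Y)=(\sqrt{\lambda/n},1)$, the risk after $N$ examples is $(1+N/n)^{-2}$. By (8), $\mathcal E\ge1/(4k)$, which settles the case $\lambda>\lambda_0$. We may therefore work under the assumptions of Lemma 7, decreasing $\lambda_0$ and $c_0$ as needed.

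*The distribution.* Take $J=2$, with no clocks of index $2$. Give probability $1/4$ to each of the two kinds of drivers, to the clocks of Lemma 7, and to the readers. Set

$$a^2=\frac{4\lambda}n,\qquad b^2=\frac1{\mathbb EQ(n)},\qquad u=\frac{(-3,\ 2+2\sqrt\lambda)}{\sqrt n},\qquad\tau^2+\lambda=\frac12 .$$

Call this distribution $\mathscr P$. By (10), $f=\Theta/(2\Omega)$, where

$$\Theta=\frac1{\sqrt\lambda}\left(\frac{(2+2\sqrt\lambda)\nu_2}{1+\nu_2}-\frac{3\nu_1}{1+\nu_1+q_1}\right),\qquad\Omega=1+\frac\omega n\left(\frac9{1+\nu_1+q_1}+\frac{(2+2\sqrt\lambda)^2}{1+\nu_2}\right).$$

Let $f_N$ be the value of $f$ after $N$ examples. Let $\bar f_N$ be its value when $(\nu_1,\nu_2,q_1,\omega/n)$ is replaced by its mean. On $[0,\infty)^3\times[0,2]$, $f$ is $O(\lambda^{-1/2})$-Lipschitz in these four variables. By Lemma 7 and the binomial variance, each has standard deviation $O((n\lambda)^{-1/2})$. Hence

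$$\mathbb E|f_N-\bar f_N|\le\frac C{\lambda\sqrt n}\le\frac{Cc_0}{k\lambda}. \tag{18}$$

At $N=n$ the mean vector is $(1,1,1,\frac12)$. There $\Theta=1$, so $c\le\bar f_n\le1/2$. At $N=n-m$ the mean vector is

$$\Big(1-\frac1k,\ 1-\frac1k,\ 1-\Delta,\ \frac12-\frac1{2k}\Big),\qquad\text{where}\quad\frac c{k\sqrt\lambda}\le\Delta\le\frac1{12k\sqrt\lambda}$$

by Lemma 7. The change in $q_1$ alone turns $\Theta$ into $1-\Delta/((3-\Delta)\sqrt\lambda)$. The remaining change in $\Theta$, and the whole change in $\Omega$, are $O(1/(k\sqrt\lambda))$. Thus

$$\frac{\bar f_{n-m}}{\bar f_n}=1-\frac\Delta{(3-\Delta)\sqrt\lambda}+O\Big(\frac{\sqrt\lambda}{k\lambda}\Big)\in\Big[\frac12,\ 1-\frac c{k\lambda}\Big] \tag{19}$$

when $\lambda_0$ is small enough.

*Isolating the readers.* The losses on drivers and clocks could cancel this change. To exclude that, define $\mathscr P'$ by replacing $u$ with $u/2$ and taking $\tau^2+\lambda=1/8$. The objective (9) is unchanged. Under the natural coupling, predictions on drivers and clocks are therefore the same, and predictions on new readers are halved. The two risks differ by $\Psi(f_N)/4$, where

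$$\Psi(x)=\min\{1,x^2\}-\min\{1,x^2/4\}.$$

This function is Lipschitz and equals $3x^2/4$ on $[-1,1]$. By (18) and (19),

$$\mathbb E\Psi(f_n)-\mathbb E\Psi(f_{n-m})\ge\frac{c-Cc_0}{k\lambda}.$$

The $O(1/n)$ corrections of Section 5.2 are also $O(c_0/(k\lambda))$. For small $c_0$, at least one of $\mathscr P$ and $\mathscr P'$ has absolute bias at least $c/(k\lambda)$. Now apply (8). □

### Proof of Theorem 2

*Upper bound.* We may assume $\lambda\ge K^{-2}$, since otherwise (13) is trivial. Draw $2K$ folds. For $\sigma\in\{0,1\}^K$, form a sample from the first $K$ folds and those $\mathcal F_{K+j}$ with $\sigma_j=1$. Denote its ridge solution by $w_\sigma$ and its operator by $\Gamma_\sigma$.

If $\alpha$ is uniform on $[0,1]$, a Binomial$(K-1,\alpha)$ variable is uniform on $\{0,\dots,K-1\}$. Hence, for an independent example $Z$,

$$\frac1K\sum_{k=K+1}^{2K}\gamma((k-1)m,m)\le\mathbb E\int_0^1I_\alpha\big(\sigma\mapsto\ell(w_\sigma,Z)\big)\,d\alpha . \tag{20}$$

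Take $t=C\log m$, so that (2) holds for both halves of the data with probability at least $1-1/m$. Fix such data. The first half gives $Km\,\Gamma_0^{1/2}\Sigma\Gamma_0^{1/2}\preceq tI$. The second half then gives

$$I\preceq M_\sigma:=\Gamma_0^{1/2}\Gamma_\sigma^{-1}\Gamma_0^{1/2}\preceq\Lambda I,\qquad\Lambda=1+2t/\lambda .$$

Both $M_\sigma$ and the vector $y_\sigma=M_\sigma\Gamma_0^{-1/2}w_\sigma$ are affine in $\sigma$. Indeed, $y_\sigma=\lambda^{-1}\Gamma_0^{1/2}\sum_iY_iX_i$, where the sum is over the included examples.

Let $T_D$ be the Chebyshev polynomial of degree $D$. Define a polynomial $\pi$ of degree $D-1$ by

$$1-x\pi(x)=T_D\Big(\frac{\Lambda+1-2x}{\Lambda-1}\Big)\Big/\,T_D\Big(\frac{\Lambda+1}{\Lambda-1}\Big).$$

On $[1,\Lambda]$ this is at most $2e^{-2D/\sqrt\Lambda}$ in absolute value, which is at most $K^{-3}$ for some $D\le C\sqrt{t/\lambda}\log K$. The vector $\tilde w_\sigma=\Gamma_0^{1/2}\pi(M_\sigma)y_\sigma$ is a polynomial of degree at most $D$ in $\sigma$, and

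$$\Gamma_0^{-1/2}(w_\sigma-\tilde w_\sigma)=\big(I-M_\sigma\pi(M_\sigma)\big)\Gamma_0^{-1/2}w_\sigma .$$

By (1) and $\Gamma_0^{-1}\preceq\Gamma_\sigma^{-1}$, we have $\|\Gamma_0^{-1/2}w_\sigma\|^2\le2Km/\lambda$. So, for every $\sigma$,

$$\|\Sigma^{1/2}w_\sigma\|\le\sqrt{2t/\lambda},\qquad\|\Sigma^{1/2}(w_\sigma-\tilde w_\sigma)\|\le K^{-3}\sqrt{2t/\lambda}.$$

Replace $w_\sigma$ by $\tilde w_\sigma$ in (20), apply Lemma 5 for each $Z$, and average over $Z$. Since $(\alpha(1-\alpha))^{-1/2}$ is integrable, the right side of (20) is at most

$$C_\varepsilon K^\varepsilon\sqrt{D/K}+CK^{-3}\sqrt{t/\lambda}+1/m .$$

Term I adds at most $1/(2\sqrt m)\le K^{-1/2}$. After adjusting $\varepsilon$, this is (13).

*Lower bound.* Use the family of Section 5.2 with indices $j=K,\dots,2K-1$. Each kind of driver and each kind of clock has probability $1/(20K)$, and readers have probability $0.9$. With $\mu=m/(20K)$, set

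$$d_j=\lfloor(j+\tfrac12)\mu\rfloor,\qquad a^2=\frac\lambda{K\mu},\qquad b^2=\frac{\sqrt\lambda}{K\mu},\qquad u_j=5a(-1)^j,\qquad\tau^2+\lambda=\frac12 .$$

Consider $km$ examples, where $K\le k\le2K$. Since $\omega\|u\|^2\le CK^2\lambda$, the denominator of (10) lies in $[1,2]$.

By Bernstein's inequality and a union bound, with probability at least $0.99$ all driver and clock counts are within $C\sqrt{m\log K}$ of their mean $k\mu$. The assumption on $m$ makes this deviation at most $\mu/100$, and it makes $\mu$ large. Condition on such counts. Then $|\nu_j-k/K|\le1/(100K)$. The number $n_j$ of clocks of index $j$ satisfies $|n_j-d_j|\ge\mu\,s_j/2$, where $s_j=|k-j-\frac12|$.

If $j\ge k$, then $n_j<d_j$. The inverse Wishart mean gives

$$\mathbb EQ_j\le\mathbb E\,\mathbf 1^\top(\mathbf G_j\mathbf G_j^\top)^{-1}\mathbf 1=\frac{4d_jn_j}{d_j-n_j-1},\qquad\text{so}\qquad\mathbb Eq_j\le\frac{CK\sqrt\lambda}{s_j}.$$

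If $j<k$, then $n_j>d_j$. In this case $\lambda Q_j$ is at least the squared norm of the projection of $\mathbf 1$ onto $\ker\mathbf G_j^\top$, a uniformly random subspace of dimension $n_j-d_j$. That squared norm has the law of $n_j$ times a Beta$(\frac{n_j-d_j}2,\frac{d_j}2)$ variable. Therefore

$$\mathbb E\frac1{Q_j}\le\frac\lambda{n_j-d_j-2},\qquad\text{so}\qquad\mathbb E\frac1{q_j}\le\frac{CK\sqrt\lambda}{s_j}.$$

In the first case use $|\nu_j/H_j-\nu_j/(1+\nu_j)|\le q_j$. In the second use $\nu_j/H_j\le3/q_j$. Since $\sum_j1/s_j\le C\log K$, Markov's inequality shows that, with overall probability at least $0.98$,

$$\Big|\sum_j(-1)^j\frac{\nu_j}{H_j}-\frac k{K+k}\sum_{j=k}^{2K-1}(-1)^j\Big|\le\frac1{100}+CK\sqrt\lambda\log K\le\frac1{50}.$$

The last alternating sum is $0$ for even $k$ and $-1$ for odd $k$. On this event, (10) gives $|f|\le0.1$ for even $k$ and $|f|\ge1$ for odd $k$. Up to the corrections of Section 5.2, the expected risk is thus at most $0.13$ for even $k$ and at least $0.88$ for odd $k$. Removing one fold changes the parity of $k$, so (8) completes the proof. □

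### Proof of Theorem 3

Put $t=CL$ and $\kappa=2t/n$. By Lemma 1, with probability at least $1-\delta/3$, we have $\kappa_{\mathcal U}\le\kappa$ for the full sample and for all $k$ training sets. By Hoeffding's inequality, $\mathrm I\le\sqrt{t/m}$ with probability at least $1-\delta/3$. In view of (6), it remains to bound the averages over the folds of the absolute values of the two sums in (5), for each convex component of the loss.

In the second sum, $h_{\mathcal S}$ is the same for all folds. By (4) and the Cauchy–Schwarz inequality, its average is at most

$$\frac1{k\lambda}\cdot\sqrt n\,\hat r\cdot\sqrt{\lambda\kappa}=\frac{\sqrt{2t}\,\hat r}{k\sqrt\lambda}.$$

For the first sum, fix a fold $\mathcal F$ and condition on its training set $\mathcal T$, with $\kappa_{\mathcal T}\le\kappa$. Put $\vartheta^2=m\kappa^2/t$. The variables $\min\{1,h_{\mathcal T}(X_i)^2/\vartheta^2\}$, $i\in\mathcal F$, are independent, and by (4) their sum has mean at most $t$. By Chernoff's bound, the sum exceeds $3t$ with probability at most $e^{-t}$. Over all folds and both components, these probabilities add up to at most $\delta/3$.

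Outside these events, at most $3t$ indices in each fold have $|h_{\mathcal T}(X_i)|>\vartheta$, and each of them has $|h_{\mathcal T}(X_i)|\le\sqrt\kappa$. The squares of the remaining values sum to at most $3m\kappa^2$. The average of the first sum is therefore at most

$$\lambda^{-1}\big(\sqrt3\,m\kappa\,\hat e+3t\sqrt\kappa\,e_{\max}\big).$$

Inserting these bounds into (7) proves the theorem. □
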